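# Counting Equilibria in Networked Disclosure Games with Bounded Integer Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how many pure equilibria a content promotion network can create in the networked disclosure game. Suppose that there are $n$ users, that ties are resolved toward disclosure, and that all influence weights lie in $\{0,w,\dots,kw\}$ for a fixed integer $k$. We prove that the largest number of equilibria, over all such games, is $2^{\,n-\Theta(n^{1/(k+1)}\log n)}$. For uniform weights this is $2^{\,n-\Theta(\sqrt n\log n)}$, and $n^{3/2+\delta}$ promoted edges suffice to reach that order for any fixed $\delta>0$. Under a budget of $bn$ edges with $b\ge2$, the loss in the exponent is $n^{1/(k+1)}+n/b$ up to logarithmic factors. The constructions are networks on words. The upper bound shows that a game with many equilibria must approximately simulate self-influence, and that bounded integer weights cannot do so cheaply.

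## 1 INTRODUCTION

Sharing personal information online is rewarding when peers share too. Jia et al. [2023] model this as the *networked disclosure game* (NDG). A platform promotes a limited number of connections, and each user discloses when the benefit from disclosing neighbors covers a privacy cost. They observe that a network can have several equilibria, and they evaluate it by its best one.

We ask how many equilibria this selection can pass over, and how the answer depends on the promotion budget. We study the two kinds of weights in their experiments. In the synthetic experiments all weights are equal. In the Reddit experiments they are proportional to reply counts, which we take to be at most $k$.

A perfect matching can have $2^{n/2}$ equilibria. One might expect this to be nearly extremal, since nobody discloses alone. In fact, equal weights allow $2^{\,n-\Theta(\sqrt n\log n)}$ equilibria and no more. Each additional weight level lowers the power of $n$ in the loss.

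The budget has an unexpected effect as well. With equal weights and $bn$ edges, disjoint copies of a dense near-extremal network lose about $(n/\sqrt b)\log b$ in the exponent. We construct networks that lose only $O((n/b)\log^3 b)$ when $n$ is large compared with $b$. We also show that a loss of order $(n/b)\log b$ is unavoidable.

## 2 RELATED WORK

**Counting equilibria.** The NDG is a linear influence game [Irfan and Ortiz, 2014] with nonnegative weights. Adam et al. [2012] introduce the maximum number of fixed points of a threshold model on a graph. They give an example with $2^{n/3}$ fixed points and do not pursue sharp bounds. For loopless AND–OR networks the maximum has order $2^{n/2}$ [Aracena et al., 2014].

The closest work is that of Gadouleau et al. [2015]. Using codes for asymmetric errors, they show that a loopless monotone Boolean network has $O(2^n/n)$ fixed points. Arbitrary monotone rules come within a polynomial factor of this bound. To our knowledge, it was also the best published bound for our games. Theorem 4.4 adapts their coding argument to a budget.

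**Eigenvalue multiplicity.** A positive eigenvalue of an $n$-vertex graph has an eigenspace of codimension $\Omega(\sqrt n)$ [Bell and Rowlinson, 2003]. Bounds of this kind use the polynomial method for few-distance sets [Delsarte et al., 1977]. Our last step is a robust version of that method, using the trace argument of Alon [2009]. Most of our work goes into extracting approximate linear structure from the equilibrium inequalities without losing the logarithm.

**Anti-concentration.** Lemma 4.6 combines the Fourier method of Halász [1977] with the Brascamp–Lieb inequality, following Ball [1989] and Rudelson and Vershynin [2015]. Ferber et al. [2022] prove related bounds for random signs. We also borrow maximum-volume selection [Goreinov and Tyrtyshnikov, 2001] and the determinant potential for leverage scores [Cohen et al., 2016].

## 3 MODEL AND PROBLEM FORMULATION

### 3.1 MODEL

**Networked Disclosure Game.** The users $[n]=\{1,\dots,n\}$ are the vertices of a simple undirected promotion network. User $i$ has neighbors $\mathcal N_i$, cost $c_i>0$, action $x_i\in\{0,1\}$, and utility $x_i(\sum_{j\in\mathcal N_i}w_{j,i}x_j-c_i)$. The weights are nonnegative and need not be symmetric. As in Jia et al. [2023], an indifferent user discloses.

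**Weight levels.** A game is *$k$-level* if its weights lie in $\{0,w,\dots,kw\}$ for some $w>0$. Scaling weights and costs together preserves equilibria, so we take $w=1$. Let $W_{ij}=w_{j,i}$ for $j\in\mathcal N_i$, and let $W_{ij}=0$ otherwise. In particular, $W_{ii}=0$. A profile $x$ is a *pure strategy Nash equilibrium* (PSNE) exactly when
$$x_i=1\iff (Wx)_i\ge c_i\qquad\text{for all } i. \tag{1}$$

### 3.2 THE COUNTING PROBLEM

**Definition 3.1.** *(Deficit) A game with $2^ne^{-D}$ PSNEs has deficit $D$. Let $D_k(n,b)$ be the least deficit of a $k$-level game with $n$ users and at most $bn$ edges. The minimum is over networks, weights and costs.*

Throughout, $n$ is sufficiently large. Implicit constants depend only on $k$, and on $\delta$ where it appears.

**Theorem 3.2.** *(Large budgets) Fix $k\ge1$ and $\delta>0$. If $b\ge n^{k/(k+1)+\delta}$, and in particular if the budget is unlimited, then*
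$$D_k(n,b)=\Theta\big(n^{1/(k+1)}\ln n\big).$$

**Theorem 3.3.** *(General budgets) Fix $k\ge1$. Uniformly over $b\ge2$,*
$$\Omega\Big(n^{1/(k+1)}\ln n+\frac nb\ln b\Big)\le D_k(n,b)\le O\Big(n^{1/(k+1)}\ln^2 n+\frac nb\ln^3 b\Big).$$

Theorem 3.3 shows that the exponent $k/(k+1)$ in Theorem 3.2 cannot be lowered. All our constructions have symmetric weights, so for $k=1$ they are games with uniform weights.

## 4 NETWORK DESIGN AND ANALYSIS

The proofs split into two parts.

**Construction.** Section 4.1 designs networks with many equilibria, which gives both upper bounds on $D_k$.

**Limits.** Section 4.2 bounds the deficit from below using the budget. Sections 4.3–4.5 bound it from below using the weights.

### 4.1 GAP NETWORKS

**Definition 4.1.** *(Gap network) Let $q\ge2$ and $m\ge1$ be integers, and put $t=(k+1)m$. The users are distinct words in $[q]^t$. If distinct words $u,v$ differ at positions $p_1<\dots<p_h$, set*
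$$W_{uv}=\#\{l<h:\ p_{l+1}-p_l\ge m\}.$$
*Promote the edge $uv$ when $W_{uv}>0$.*

These weights are symmetric and at most $\lfloor(t-1)/m\rfloor=k$.

Put $I_a=\{a,\dots,a+m-1\}$ and $I'_a=I_a\setminus\{a\}$. Let $\chi_I(u,v)$ indicate that $u$ and $v$ agree on $I$.

**Lemma 4.2.** *For all users $u,v$,*
$$W_{uv}-\mathbf 1[u=v]=\sum_{a=1}^{t-m}\chi_{I'_a}(u,v)-\sum_{a=1}^{t-m+1}\chi_{I_a}(u,v). \tag{2}$$

*Proof.* For $u=v$, both sides equal $-1$. Otherwise, $\chi_{I'_a}-\chi_{I_a}$ indicates a disagreement at $a$ followed by $m-1$ agreements. Summing over $a\le t-m$ gives $W_{uv}+\mathbf 1[p_h\le t-m]$. The remaining term is $-\chi_{I_{t-m+1}}=-\mathbf 1[p_h\le t-m]$. □

**Theorem 4.3.** *(Many equilibria) A gap network with $n'\le q^t$ users has maximum degree at most $tq^{km+1}$. For suitable positive costs, its deficit is at most $tq^m\ln(n'+1)$.*

*Proof.* By (2), adjacent words agree on some $I'_a$. This gives the degree bound.

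The *census* of a profile records, for each $a$ and each pattern in $[q]^m$, how many disclosing users have that pattern on $I_a$. There are at most $(n'+1)^{tq^m}$ censuses. Let $\mathcal C$ be a largest class of profiles with a common census. The census also determines the counts on each $I'_a$. Hence (2) gives integers $\Phi_u\ge-1$ such that
$$(Wx)_u=\Phi_u+x_u\qquad\text{for all }x\in\mathcal C.$$

Set $c_u=\max(\Phi_u,0)+1/2$. Every $x\in\mathcal C$ satisfies (1) at each user with $\Phi_u\ge0$.

If $\Phi_u=-1$, then throughout $\mathcal C$ user $u$ discloses and has no disclosing neighbor. Switch all such users off. They now satisfy (1). By symmetry of $W$, the benefits of the remaining disclosers do not change, and no benefit increases. This maps $\mathcal C$ injectively into the PSNEs. □

*Proof of the upper bound in Theorem 3.2.* Fix $m$ with $1/t<\delta$, put $q=\lceil n^{1/t}\rceil$, and take any $n$ words. The maximum degree is $O(n^{k/(k+1)+1/t})\le b$. The deficit is $O(n^{1/(k+1)}\ln n)$. □

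*Proof of the upper bound in Theorem 3.3.* Take $q=2$, and let $m$ be the largest positive integer with $(k+1)m2^{km+1}\le b$. If there is none, then $b$ is bounded and the trivial bound $D\le n\ln2$ suffices.

If $2^{(k+1)m}\ge n$, decrease $m$ to the least value with this property. A single gap network then has deficit $O(n^{1/(k+1)}\ln^2n)$.

Otherwise, split the users into at most $2n/2^t$ groups of size at most $2^t$, and put a gap network on each. Deficits add over the groups, so the total is $O(nm^22^{-km})$. The choice of $m$ gives $2^{-km}=O(m/b)$ and $m=O(\ln b)$. □

### 4.2 THE LIMIT IMPOSED BY THE BUDGET

**Theorem 4.4.** *(Budget bound) An NDG with arbitrary nonnegative weights and at most $bn$ edges, where $b\ge2$, has deficit at least $\lfloor n/(272b)\rfloor\ln b$.*

*Proof.* Put $h=\lfloor n/(272b)\rfloor$ and assume $h\ge1$. Let $X$ be the set of disclosers in a PSNE, and let $Y\subseteq X$ be an independent set. When exactly $X\setminus Y$ discloses, a user outside $X\setminus Y$ meets her threshold if and only if she belongs to $Y$. Thus $X\setminus Y$ determines $(X,Y)$, and there are at most $2^n$ such pairs.

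If $|X|\ge n/4$, at least $n/8$ members of $X$ have degree at most $16b$. Choose $h$ nonadjacent ones in sequence. Each choice excludes at most $17b$ users, so at least $n/16$ options remain at every step. Hence $X$ has at least $(n/16)^h/h!\ge(17b)^h$ independent subsets.

By Hoeffding's inequality, at most $2^ne^{-n/8}$ sets have size below $n/4$. Since $h\ln(17b)\le n/16$,
$$e^{-D}\le(17b)^{-h}+e^{-n/8}\le2(17b)^{-h}\le b^{-h}.\qquad\square$$

### 4.3 THE LIMIT IMPOSED BY THE WEIGHTS

**Theorem 4.5.** *(Weight bound) For fixed $k\ge1$, every $k$-level game has deficit $\Omega(n^{1/(k+1)}\ln n)$.*

Theorems 4.4 and 4.5 give the lower bounds in Theorems 3.2 and 3.3. For $b>n/272$ the term $(n/b)\ln b$ is $O(\ln n)$, so Theorem 4.5 alone suffices there.

To prove Theorem 4.5, fix a $k$-level game with deficit $D$. We may assume $D\le\sqrt n\ln n$.

**Normalization.** Replace $c_i$ by $\lceil c_i\rceil-1/2$, which preserves (1), and write $s=2x-\mathbf 1$. The margin $Y_i(s)=2((Wx)_i-c_i)$ is an odd integer. The profile is a PSNE exactly when $s_iY_i(s)>0$ for all $i$.

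Let $\Pr$ be the uniform distribution on $\{\pm1\}^n$, and let $\nu$ be the uniform distribution on the PSNEs. Then $\nu\le e^D\Pr$.

Put $\eta=10^{-4}$, and let $\mu_i\ge1$ be the least number with $\nu(|Y_i|\le\mu_i)\ge1-\eta$. Define
$$A_{ij}=W_{ij}/\mu_i,\qquad y_i(s)=Y_i(s)/\mu_i=\langle A_i,s\rangle-\theta_i,$$
where $A_i$ is row $i$ of $A$ and $\theta_i$ is a constant. Call user $i$ *tight* at $s$ if $|y_i(s)|\le1$. By the choice of $\mu_i$,
$$\nu(i\text{ is tight})\ge1-\eta,\qquad \nu(|y_i|\ge1)\ge\eta. \tag{3}$$

We need two tools. Unmarked norms are Euclidean.

**Lemma 4.6.** *(Small balls) Let $P$ have $d$ orthonormal rows, and let $p_j$ be its columns. For a uniform sign vector $s$, any $z\in\mathbb R^d$, and $0\le\varepsilon\le0.1$,*
$$\Pr\big(\|Ps-z\|\le\varepsilon\sqrt d\big)\le\prod_{j:\,p_j\ne0}\big(0.85\|p_j\|+1.1\sqrt\varepsilon\big)^{\|p_j\|^2}.$$

*Proof.* Discard zero columns. Assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by a limit. For a standard Gaussian $g\in\mathbb R^d$, Markov's inequality and the Gaussian Fourier transform bound the probability by
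$$e^{\varepsilon d/2}\,\mathbb E_s\,e^{-\|Ps-z\|^2/(2\varepsilon)}\le e^{\varepsilon d/2}\,\mathbb E_g\prod_j\big|\cos(\langle g,p_j\rangle/\sqrt\varepsilon)\big|.$$

The geometric Brascamp–Lieb inequality [Ball, 1989] states the following. If unit vectors $u_j$ and numbers $\kappa_j>0$ satisfy $\sum_j\kappa_ju_ju_j^\top=I$, then all nonnegative integrable $f_j$ satisfy
$$\int_{\mathbb R^d}\prod_j f_j(\langle u_j,g\rangle)^{\kappa_j}\,dg\le\prod_j\Big(\int_{\mathbb R} f_j\Big)^{\kappa_j}.$$
Take $\kappa_j=\|p_j\|^2$, $u_j=p_j/\|p_j\|$ and $f_j=h_j\varphi$. Here $\varphi$ is the standard normal density and $h_j(v)=|\cos(v\|p_j\|/\sqrt\varepsilon)|^{1/\kappa_j}$. The Gaussian expectation is then at most $\prod_j(\int h_j\varphi)^{\kappa_j}$.

The function $h_j$ has period $\omega=\pi\sqrt\varepsilon/\|p_j\|$. Its mean over a period is at most $\sqrt{2/\pi}\,\|p_j\|$, because $\cos v\le e^{-v^2/2}$ for $|v|\le\pi/2$. Unimodality gives $\sum_{l\in\mathbb Z}\varphi(v+l\omega)\le1/\omega+\varphi(0)$. Therefore
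$$\int h_j\varphi\le\sqrt{2/\pi}\,\|p_j\|+\sqrt\varepsilon.$$
The lemma follows from $\sum_j\kappa_j=d$ and $e^{\varepsilon/2}<1.06$. □

**Lemma 4.7.** *(Selection) Let $(f_i)_{i\in K}$ be Euclidean vectors indexed by a set of users, and let $T>0$. There are sets $S'\subseteq S\subseteq K$ with $|S'|\ge0.999|S|$ such that:*

1. *Each $f_i$ is within distance $T$ of a combination $\sum_{l\in S}\beta_{il}f_l$ with all $|\beta_{il}|\le1$.*
2. *On some subspace $\mathcal A\subseteq\mathbb R^{S'}$ of dimension at least $|S'|/2$, we have $\|\sum_l\alpha_lf_l\|\ge T\|\alpha\|/\sqrt2$.*
3. *$\Pr(\text{all users in }S'\text{ are tight})\ge e^{-D-1-0.01|S|}$.*

*Proof.* Choose $S$ to maximize $\operatorname{vol}(f_l:l\in S)/T^{|S|}$. Here vol is the volume of the spanned parallelepiped, and the empty set has volume 1.

Adding a vector cannot increase this ratio, so each $f_i$ is within $T$ of its orthogonal projection on the span. Exchanging $f_l$ for $f_i$ cannot increase it either, so the coefficients of that projection have absolute value at most 1. This proves part 1.

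By (3) and Markov's inequality, with $\nu$-probability at least $0.9$ at most $0.001|S|$ users of $S$ fail to be tight. There are at most $e^{0.01|S|}$ subsets of $S$ that small. The pigeonhole principle and $\Pr\ge e^{-D}\nu$ give $S'$ and part 3.

Removing a vector cannot increase the ratio, so each $f_l$ with $l\in S$ is at distance at least $T$ from the span of the others. The inverse Gram matrix of $(f_l)_{l\in S'}$ therefore has diagonal entries at most $T^{-2}$. At least half of its eigenvalues are then at most $2T^{-2}$, which proves part 2. □

### 4.4 STRUCTURE OF GAMES WITH MANY EQUILIBRIA

In a gap network, $W$ is the identity plus a matrix of low rank. We now show that an approximate version of this structure is forced. Put $C_0=2\cdot10^4$ and $r=\lceil20(D+1)\rceil=O(\sqrt n\ln n)$.

**Lemma 4.8.** *(Low rank) We can write $A=L+Z$, where $\operatorname{rank}L\le r$ and $\|Z_i\|\le C_0$ for every $i$.*

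*Proof.* Apply Lemma 4.7 to all rows of $A$ with $T=C_0$. By part 1, it suffices to show that $|S|\le r$. Assume $S\neq\emptyset$.

Let $d=\dim\mathcal A\ge0.499|S|$. Choose a matrix $Q$ with $d$ rows in $\mathcal A$ such that $P=QA_{S'}$ has orthonormal rows. By part 2, $\|Q\|_{\rm op}\le\sqrt2/C_0$. If all users in $S'$ are tight, then
$$\|Ps-Q\theta_{S'}\|\le\sqrt{2|S'|}/C_0\le10^{-4}\sqrt d.$$
By Lemma 4.6, this has probability at most $0.861^d\le e^{-0.07|S|}$. Part 3 now gives $0.06|S|\le D+1$. □

**Lemma 4.9.** *(Self-influence) At least $3n/4$ users have $Z_{ii}\ge1/4$.*

*Proof.* Suppose that $X=\{i:Z_{ii}<1/4\}$ has more than $n/4$ members. We show that too many actions could then be predicted from the low-dimensional vector $Ls$.

Form $R\subseteq X$ by including each member independently with probability $p=n^{-0.4}$. For $i\in R$, define
$$\xi_i=\sum_{j\in R\setminus\{i\}}Z_{ij}s_j,\qquad u_i=y_i-Z_{ii}s_i-\xi_i=\langle L_i,s\rangle-\theta_i+\sum_{j\notin R}Z_{ij}s_j.$$
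Let $g_i=\operatorname{sign}(u_i)$ if $|u_i|\ge1/2$, and let $g_i=0$ otherwise. We estimate the mean of $\Gamma=\sum_{i\in R}s_ig_i$ in two ways, with $s\sim\nu$ independent of $R$.

*Lower estimate.* At a PSNE with $|\xi_i|\le1/4$, we have $s_iu_i>|y_i|-1/2$. Hence every PSNE satisfies
$$s_ig_i\ge\mathbf 1[|y_i|\ge1]-32\xi_i^2.$$
Let $z$ be $Z_i$ with the entries outside $X\setminus\{i\}$ set to zero. Hoeffding's inequality gives $\nu(\langle z,s\rangle^2>vC_0^2)\le\min(1,2e^{D-v/2})$. Integrating over $v$ gives $\mathbb E_\nu\langle z,s\rangle^2\le C_0^2(2D+4)$. Consequently,
$$\mathbb E[\xi_i^2\mid i\in R]\le pC_0^2+p^2C_0^2(2D+4)=o(1).$$
By (3), $\mathbb E\Gamma\ge(\eta-o(1))p|X|=\Omega(n^{0.6})$.

*Upper estimate.* Fix $R$ and the signs outside $R$. The vector $(g_i)_{i\in R}$ is determined by the position of $Ls$ relative to at most $2n$ fixed hyperplanes, in a space of dimension at most $r$. It therefore takes $n^{O(r)}$ values.

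For each fixed value $g$ and each $\zeta>0$, the mean of $e^{\zeta\sum_{i\in R}s_ig_i}$ over uniform signs is at most $e^{\zeta^2|R|/2}$. Sum over these values and average over the signs outside $R$. Jensen's inequality and $\nu\le e^D\Pr$ then give
$$\zeta\,\mathbb E_\nu\Gamma\le D+O(r\ln n)+\zeta^2|R|/2.$$
Take $\zeta=n^{-0.05}$ and average over $R$. This yields $\mathbb E\Gamma=O(n^{0.55}\ln^2n)$, a contradiction. □

**Lemma 4.10.** *(Flatness) Let $\tau=n^{-0.4}$. There is a set $J$ of $n-o(n)$ users such that, for every $\alpha\in\mathbb R^n$, the vector $f=(\alpha^\top L)|_J$ satisfies*
$$\|f\|_\infty^2\le\tau\big(\|f\|^2+\|\alpha\|^2/n\big).$$

*Proof.* Let $v_j$ be the columns of $L$, and put $G_J=I/n+\sum_{j\in J}v_jv_j^\top$. Starting from $J=[n]$, repeatedly delete an index $j\in J$ with $v_j^\top G_J^{-1}v_j>\tau$.

Each deletion multiplies $\det(nG_J)$ by $1-v_j^\top G_J^{-1}v_j\le e^{-\tau}$. This determinant is always at least 1. Initially it is $n^{O(r)}$, because $L$ has rank at most $r$ and entries bounded by $k+C_0$. So there are $O(r\ln n/\tau)=o(n)$ deletions.

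When the process stops, Cauchy–Schwarz gives $\langle\alpha,v_j\rangle^2\le\tau\,\alpha^\top G_J\alpha$ for every $j\in J$. □

### 4.5 RANK REDUCTION AND THE POLYNOMIAL ARGUMENT

To obtain the logarithm in Theorem 4.5, we reduce the rank from $O(D+1)$ to $O((D+1)/\ln n)$. At least $2n/3$ users $i\in J$ have $Z_{ii}\ge1/4$. Among them we can choose a set $K$, with $|K|\ge n/3$, of one of two kinds.

**Wide margins.** Every $i\in K$ has $\mu_i>n^{0.01}$. In this case put $T=n^{0.01}$.

**Narrow margins.** Every $i\in K$ has $\mu_i\le n^{0.01}$. In this case put $T=100C_0$.

In both cases,
$$100C_0\le T\le n^{0.01},\qquad T/\mu_i=O(1)\quad(i\in K). \tag{4}$$
Apply Lemma 4.7 to the vectors $f_i=L_i|_J$, $i\in K$, with this $T$. From now on, $S$, $S'$, $\mathcal A$ and $\beta_{il}$ refer to this application.

**Lemma 4.11.** *(Rank reduction) $|S|\le1000(D+1)/\ln n$.*

*Proof.* Assume $S\ne\emptyset$. Within this proof, restrict $A$, $L$ and $Z$ to rows $S'$ and columns $J$.

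Since $\|Z\|_F^2\le C_0^2|S'|$, at most $|S'|/4$ singular values of $Z$ exceed $2C_0$. Hence $\mathcal A$ has a subspace $\mathcal A'$ of dimension $d\ge|S'|/4$ on which
$$\|\alpha^\top Z\|\le2C_0\|\alpha\|\le0.03\|\alpha^\top L\|.$$
The map $\alpha\mapsto\alpha^\top A$ is therefore injective on $\mathcal A'$. If $\alpha\in\mathcal A'$ and $\|\alpha^\top A\|=1$, then
$$\|\alpha^\top L\|\le1.04,\qquad\|\alpha^\top Z\|\le0.1,\qquad\|\alpha\|\le2/T,\qquad\|\alpha^\top L\|_\infty\le\sqrt{2\tau}.$$
The last inequality uses Lemma 4.10.

Choose $Q$ with $d$ rows in $\mathcal A'$ such that $P=QA$ has orthonormal rows. Split the columns of $P=QL+QZ$ accordingly, as $p_j=p'_j+p''_j$. Applying the preceding bounds to $\alpha=Q^\top u$ for unit vectors $u$ gives
$$\|Q\|_{\rm op}\le2/T,\qquad\|p'_j\|\le\sqrt{2\tau},\qquad\sum_j\|p''_j\|^2\le d/100.$$

A column with $\|p_j\|>2\sqrt{2\tau}$ has $\|p_j\|\le2\|p''_j\|$. Such columns contribute at most $0.04d$ to $\sum_j\|p_j\|^2=d$. The others contribute at least $0.96d\ge0.23|S|$. For $\varepsilon\le0.01$ every factor in Lemma 4.6 is at most 1, so for every $z$,
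$$\Pr\big(\|Ps_J-z\|\le\varepsilon\sqrt d\big)\le\big(3n^{-0.2}+1.1\sqrt\varepsilon\big)^{0.23|S|}. \tag{5}$$

Condition on the signs outside $J$. Then $Qy_{S'}=Ps_J-z$ for a fixed $z$. We bound the conditional probability that all users in $S'$ are tight.

With wide margins, tightness gives $\|Ps_J-z\|\le2\sqrt{|S'|}/T\le4n^{-0.01}\sqrt d$. By (5), the probability is at most $(3n^{-0.005})^{0.23|S|}$.

With narrow margins, tightness leaves at most $(3n^{0.01})^{|S|}$ values for the integer vector $(Y_l)_{l\in S'}$. Each value determines $Ps_J$. By (5) with $\varepsilon=0$, the probability is at most $(3n^{0.01})^{|S|}(3n^{-0.2})^{0.23|S|}$.

For large $n$, both bounds are at most $e^{-0.01|S|}n^{-0.001|S|}$. Part 3 of Lemma 4.7 completes the proof. □

*Proof of Theorem 4.5.* For $i\in K$, put
$$M_i=\sum_{l\in S}\beta_{il}L_l|_J,\qquad e_i=L_i|_J-M_i.$$
Then $\|e_i\|\le T$, and $e_i=(\alpha^\top L)|_J$ for some $\alpha$ with $\|\alpha\|\le2\sqrt n$. Lemma 4.10 and (4) give
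$$\|e_i\|_4^4\le\|e_i\|_\infty^2\|e_i\|^2\le\tau(T^2+4)T^2=o(1).$$
Thus the total error $\Delta_i=A_i|_J-M_i=Z_i|_J+e_i$ satisfies
$$\|\Delta_i\|\le2T,\qquad\|\Delta_i\|_4\le C_0+1,\qquad\Delta_{ii}\ge1/5. \tag{6}$$

Define a $K\times K$ matrix $H$ by
$$H_{ij}=\prod_{h=0}^k\Big(\frac h{\mu_i}-M_{ij}\Big)=\prod_{h=0}^k\Big(\frac{h-W_{ij}}{\mu_i}+\Delta_{ij}\Big).$$
For fixed $i$, this is a polynomial of degree at most $k+1$ in the numbers $(L_{lj})_{l\in S}$, with coefficients independent of $j$. Therefore
$$\operatorname{rank}H\le(|S|+1)^{k+1}. \tag{7}$$

Since $W_{ii}=0$, (6) gives $H_{ii}\ge5^{-(k+1)}$. Hence $\operatorname{tr}H=\Omega(n)$.

In any entry of $H$, the factor with $h=W_{ij}$ equals $\Delta_{ij}$. Each of the other $k\ge1$ factors has absolute value at most $|\Delta_{ij}|+k/\mu_i$, which is $O(1)$. So $|H_{ij}|=O(\Delta_{ij}^2+|\Delta_{ij}|/\mu_i)$. By (4) and (6),
$$\|H_i\|=O\big(\|\Delta_i\|_4^2+T/\mu_i\big)=O(1).$$
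It follows that $\|H\|_F^2=O(n)$.

The trace of a matrix is at most the sum of its singular values. By Cauchy–Schwarz,
$$\operatorname{rank}H\ge(\operatorname{tr}H)^2/\|H\|_F^2=\Omega(n).$$
Now (7) gives $|S|=\Omega(n^{1/(k+1)})$, and Lemma 4.11 gives $D=\Omega(n^{1/(k+1)}\ln n)$. □

## 5 AN APPLICATION TO MAJORITY THRESHOLDS

Call a coloring of a graph's vertices by 0 and 1 *strictly stable* if every vertex shares its color with more than half of its neighbors.

**Corollary 5.1.** *The maximum number of strictly stable colorings of a simple $n$-vertex graph is $2^{\,n-\Theta(\sqrt n\log n)}$.*

*Proof.* If such a coloring exists, there are no isolated vertices. Each such coloring is then a PSNE for unit weights and costs $c_i=\deg(i)/2$. Theorem 4.5 gives the upper bound.

For the lower bound, let $q$ be the largest even integer with $q^2\le n-2$. Join two words of $[q]^2$ when they differ in both positions. This is the gap network with $k=m=1$.

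View a coloring as a $q\times q$ binary matrix, and suppose that all row and column sums equal $q/2$. Vertex $u$ has $2(q^2/2-q)+1$ neighbors, and exactly $q^2/2-q+x_u$ of them have color 1. The coloring is therefore strictly stable.

These matrices correspond to the Eulerian orientations of $K_{q,q}$. Schrijver [1983] proves that a loopless $2h$-regular graph on $v$ vertices has at least $\big(2^{-h}\binom{2h}h\big)^v$ Eulerian orientations. This gives at least $2^{q^2}(q+1)^{-2q}$ colorings. Place the remaining $O(\sqrt n)$ vertices in a separate monochromatic clique. □

The game on $[q]^2$ has identical weights and identical costs $(q-1)^2/2$. Each equilibrium just counted has social welfare $q^2/4$, whereas full disclosure has welfare $q^2(q-1)^2/2$. Even with identical users, a network can thus have a huge number of equilibria whose welfare is a vanishing fraction of the best.

## 6 CONCLUSIONS AND DISCUSSIONS

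We have determined the order of the least equilibrium deficit for every fixed number of integer weight levels. We have also located the budget needed to reach that order, namely $n^{2-1/(k+1)+o(1)}$ edges.

The results have limitations. They concern worst-case networks and costs, and do not predict how many equilibria an observed community has. They treat $k$ as fixed, and the constants in Theorem 4.5 are poor. For smaller budgets, the two sides of Theorem 3.3 differ by up to two logarithmic factors.

Future work could close that gap and determine the leading constant in the $\Theta(\sqrt n\log n)$ deficit for uniform weights.
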